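# Approximating the Shapley Value of Facts for First-Order Queries with Polylogarithmically Many Probability Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deutch, Frost, Kimelfeld and Monet showed that the Shapley value of a database fact reduces in polynomial time to query evaluation over probabilistic databases. Their reduction asks for a linear number of exact probabilities. We show that for every fixed first-order query, the value can be obtained within $2^{-b}$ from a number of approximate probabilities that is linear in $b$ and polylogarithmic in the database size $N$. For a domain-independent sentence with $k$ quantifier blocks, $O(b\min(b,\log N)\log^{k-1}N)$ probabilities suffice. For reductions that see the exogenous facts only through approximate probabilities, the exponent $k-1$ is optimal, and no polylogarithmic bound holds for Datalog.

Two algorithms follow. Given a d-DNNF $C$ for the lineage of a fixed first-order query, we compute the values of all facts within $2^{-b}$ in time $\tilde O(b^2|C|)$. For every fixed safe union of conjunctive queries, we compute the values of all $n$ endogenous facts within $2^{-b}$ in time $\tilde O(N+nb)$, and exactly in time $\tilde O(N+n^2)$. The exact output can have $\Omega(n^2)$ bits.

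## 1 Introduction

A query answer usually depends on many facts, and not on all of them equally. If a query asks whether two countries are connected by air, a direct flight matters more than one leg of an itinerary with many substitutes. Livshits et al. [15] proposed to measure such differences by the *Shapley value*. The players are the $n$ *endogenous* facts of a database of size $N$, and the other, *exogenous*, facts are taken for granted.

Deutch et al. [12] tied this measure to probabilistic query evaluation (PQE). Their main theorem [12, Proposition 3.1] states that, for every Boolean query, computing Shapley values reduces in polynomial time to PQE. In particular, the problem is tractable for safe unions of conjunctive queries (UCQs). They also compute all the values from a deterministic and decomposable circuit $C$ for the lineage, in $O(|C|n^3)$ arithmetic operations.

These results leave a wide gap between the costs of the two problems. A probability takes one pass over the circuit, or essentially one pass over the data for a safe query. The reduction asks for $2n$ exact probabilities per fact and interpolates between them. Sampling [15] avoids interpolation, but its cost is exponential in the number of correct bits.

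We show that for first-order queries, and hence for all of relational algebra, the gap is only polylogarithmic at any inverse-polynomial error. The reason is that the probability of such a query, as a function of a common probability $t$ of the facts, stays bounded when $t$ moves some way into the complex plane. A few evaluations therefore determine it to high accuracy.

Our contributions are the following. The query is always fixed, and all our algorithms are deterministic.

- For a domain-independent sentence with $k$ quantifier blocks, $O(b\min(b,\log n)\log^{k-1}N)$ nonadaptive calls to PQE give a Shapley value within $2^{-b}$ (Theorem 3.1). The answers need only be correct within $2^{-b-3}$. For UCQs, $O(b^2)$ calls suffice whatever the size of the database.
- From a d-DNNF $C$ for the lineage of a first-order query, all the values can be computed within $2^{-b}$ in time $\tilde O(b^2|C|)$ (Theorem 4.1).
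- For a safe UCQ, all the values can be computed within $2^{-b}$ in time $\tilde O(N+nb)$, and exactly in time $\tilde O(N+n^2)$ (Theorem 4.2). These bounds are quasi-linear in the worst-case size of the input and output.
- For black-box reductions, which see the exogenous facts only through approximate probabilities, the exponent $k-1$ cannot be lowered, even with adaptivity and randomness (Theorem 5.1). For one Datalog query, such reductions need $\Omega(\sqrt{n/\log n})$ calls at inverse-polynomial accuracy (Proposition 5.3).

The saving in the number of calls concerns approximation. For exact values, our improvement is the one for safe UCQs.

**Related work.** Later work on the reduction of [12] has mainly sought polynomial-time converses [7, 13, 14]. On the algorithmic side, Abo Khamis et al. [2] handle both problems with one polynomial-time algorithm for hierarchical self-join-free queries. Abramovich et al. [3] use gradients to compute all exact values on a decomposition tree $T$ in $O(|T|n^2)$ operations.

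We start from Owen's integral formula [18]. Gauss–Legendre quadrature has recently been applied to this formula in machine learning [16, 22], also in combination with backward differentiation [20]. The closest work is that of Mohammadi et al. [16], who bound the quadrature error for product games by complex analysis. Their bound relies on the product form and gives a number of nodes that grows like $\sqrt n$ in the worst case. Ours comes from the logical form of the query, through Tal's theorem on the Fourier spectrum of constant-depth circuits [21]. The link between such Fourier bounds and the response of a function to biased inputs is known from the coin problem [4]. We move between biases by a random restriction, an idea of Chattopadhyay et al. [9].

**Paper organization.** Section 2 gives the definitions and Section 3 the reduction. The two algorithms are in Section 4 and the lower bounds in Section 5. Section 6 concludes.

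## 2 Shapley values and query probabilities

**Databases and queries.** A database $D=D_x\cup D_n$ is a finite set of facts, split into exogenous and endogenous ones. We write $n=|D_n|\ge2$ and $N=|D|$. The *lineage* of a Boolean query $q$ is the function $\varphi:2^{D_n}\to\{0,1\}$ given by $\varphi(E)=q(D_x\cup E)$.

For $k\ge1$, a *$k$-block query* is a domain-independent first-order sentence in prenex form with at most $k$ blocks of like quantifiers. Constants and comparisons are allowed. Every Boolean relational algebra query, and every first-order sentence under the active-domain semantics, is equivalent to a $k$-block query for some $k$ [1]. UCQs are 1-block queries.

Hidden constants may depend on the query. Time is measured in bit operations, and database constants have $O(\log N)$ bits. The notation $\tilde O$ hides factors polylogarithmic in $N$, in $b$ and in the size of the input circuit, if there is one.

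**Shapley values of facts.** The Shapley value of $f\in D_n$ is
$$
\mathsf{Sh}(f)=\sum_{E\subseteq D_n\setminus\{f\}}\frac{|E|!\,(n-|E|-1)!}{n!}\bigl(\varphi(E\cup\{f\})-\varphi(E)\bigr).
$$

**Query probabilities.** In the problem $\mathrm{PQE}(q)$, each fact is kept independently with a given probability, and we ask for the probability that $q$ holds. The *multilinear extension* of a function $\psi:2^X\to\{0,1\}$ is
$$
\tilde\psi(p)=\sum_{E\subseteq X}\psi(E)\prod_{e\in E}p_e\prod_{e\notin E}(1-p_e),
$$
and we put $P_\psi(t)=\tilde\psi(t,\dots,t)$. Let $\varphi_1$ and $\varphi_0$ be obtained from $\varphi$ by fixing $f$ to 1 and to 0, and define
$$
g_f(t)=P_{\varphi_1}(t)-P_{\varphi_0}(t)=\frac{\partial\tilde\varphi}{\partial p_f}(t,\dots,t).
$$
Two calls to $\mathrm{PQE}(q)$ evaluate $g_f$ at a point of $[0,1]$. On this interval, $|g_f|\le1$ and $|g_f'|\le2n$. Since $\int_0^1t^i(1-t)^{n-1-i}dt=i!(n-1-i)!/n!$, we have Owen's formula [18]:
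$$
\mathsf{Sh}(f)=\int_0^1g_f(t)\,dt. \tag{1}
$$

**Example 2.1.** The flight query of [12] has lineage $a_1\vee((a_2\vee a_3)\wedge(a_4\vee a_5))\vee(a_6\wedge a_7)$. Hence $g_{a_1}(t)=(1-(2t-t^2)^2)(1-t^2)$, whose integral is $43/105$.

**Exact values.** The polynomial $g_f$ has integer coefficients and degree less than $n$. By (1), $\mathsf{Sh}(f)$ is a multiple of $1/\mathrm{lcm}(1,\dots,n)$. As $\mathrm{lcm}(1,\dots,n)<4^n$, an approximation within $2^{-b}$ for $b=2n+1$ gives the exact value by rounding.

## 3 Reduction with few probability computations

We study the following problem for a fixed query $q$.

> **INPUT:** A database $D=D_x\cup D_n$, a fact $f\in D_n$ and an integer $b\ge1$.
>
> **OUTPUT:** A number within $2^{-b}$ of $\mathsf{Sh}(f)$.

A call to $\mathrm{PQE}(q)$ has *tolerance* $\delta$ if it may return any number within $\delta$ of the probability. Our main result is the following.

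**Theorem 3.1.** *Let $q$ be a $k$-block query. From $n$, $N$ and $b$ alone, one can compute in time $\tilde O(b^3)$ nodes $t_1,\dots,t_m\in[0,1]$ and nonnegative weights $w_1,\dots,w_m$ of sum at most 1, each with $O(b+\log n)$ bits, such that*
$$
m=O\bigl(b\cdot\min(b,\log n)\cdot\log^{k-1}N\bigr)
$$
*and the following holds. For every database with at most $N$ facts, at most $n$ of them endogenous, and every endogenous fact $f$,*
$$
\Bigl|\mathsf{Sh}(f)-\sum_{j=1}^mw_j\,g_f(t_j)\Bigr|\le\tfrac34\,2^{-b}. \tag{2}
$$
*Consequently, $2m$ nonadaptive calls to $\mathrm{PQE}(q)$ with tolerance $2^{-b-3}$ give $\mathsf{Sh}(f)$ within $2^{-b}$.*

For UCQs we also obtain relative error.

**Corollary 3.2.** *For a UCQ, $O(b^2)$ calls with tolerance $2^{-b-3}$ give additive error $2^{-b}$. Moreover, $O((b+\log n)\log n)$ calls with tolerance $2^{-b}n^{-O(1)}$ give relative error $2^{-b}$.*

*Proof.* The first claim is the case $k=1$. The second uses the gap property of [15]. Let $w$ bound the number of atoms in a disjunct. If $\mathsf{Sh}(f)\ne0$, then $f$ lies in a minimal satisfying set of the monotone function $\varphi$, of some size $s\le w$. Hence $\mathsf{Sh}(f)\ge(s-1)!(n-s)!/n!\ge n^{-w}$. We apply the theorem with error at most $2^{-b-1}n^{-w}$, and replace estimates below $n^{-w}/2$ by 0. ∎

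We derive Theorem 3.1 from a statement about all Boolean queries. Write $\psi=\sum_S\hat\psi(S)\chi_S$ for the Fourier expansion of a Boolean function, where $\chi_S(E)=(-1)^{|S\setminus E|}$. A *restriction* of $\psi$ is obtained by fixing some of its variables, possibly none. For an integer $L\ge1$, we say that $\psi$ has *growth $L$* if every restriction $\psi'$ satisfies
$$
\sum_{|S|=j}|\hat\psi'(S)|\le L^j\qquad\text{for all }j\ge0 .
$$

**Proposition 3.3.** *From $n$, $L$ and $b$ one can compute, in time polynomial in $L$, $b$ and $\log n$, nodes and weights as in Theorem 3.1 with $m=O(L\,b\min(b,\log n))$, such that (2) holds for every lineage of growth $L$ on at most $n$ facts.*

By Parseval's identity and the Cauchy–Schwarz inequality, every function of at most $n$ variables has growth $\lceil\sqrt n\,\rceil$. So we may always assume $L\le\lceil\sqrt n\,\rceil$. Taking this value and $b=2n+1$ also recovers the reduction of [12] for every Boolean query.

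### 3.1 The growth of a first-order lineage

We use the following theorem of Tal [21], in the version that accounts for the bottom fan-in. Fix $d\ge2$, and let $\psi$ be computed by an AND/OR circuit over literals with depth $d$, size $s\ge2$ and bottom fan-in $w$. Then for all $i\ge1$,
$$
\sum_{|T|\ge i}\hat\psi(T)^2\le K\,2^{-i/\tau},\qquad\text{where } K=O_d(1)\text{ and }\tau=O_d(w\log^{d-2}s). \tag{3}
$$
We take $K,\tau\ge1$.

**Lemma 3.4.** *The lineage of a $k$-block query has growth $O(\log^{k-1}N)$.*

*Proof.* By domain independence, we may let the quantifiers range over one fixed nonempty domain of size $O(N)$ that contains the constants of $D$ and $q$. Each block becomes one layer of AND or OR gates. Write the quantifier-free part in DNF if the last block is existential, and in CNF otherwise, and merge its outer connective with the last layer. Ground atoms that are not endogenous facts become constants. The resulting circuit has depth $k+1$, size $N^{O(1)}$ and bottom fan-in $O(1)$. Fixing variables preserves these bounds, so every restriction $\psi$ satisfies (3) with $\tau=O(\log^{k-1}N)$.

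The passage from (3) to absolute values is also due to Tal, and we recall it. Let $|S|=j\ge1$. The iterated difference of $\psi$ in the variables of $S$ is the integer-valued function $2^j\sum_{T\supseteq S}\hat\psi(T)\chi_{T\setminus S}$. The absolute value of its mean is therefore at most its mean square, which gives
$$
|\hat\psi(S)|\le2^j\sum_{T\supseteq S}\hat\psi(T)^2 .
$$
We sum over $S$ and use $\binom{u}{j}=\sum_{i=j}^u\binom{i-1}{j-1}$:
$$
\sum_{|S|=j}|\hat\psi(S)|\le2^j\sum_{i\ge j}\binom{i-1}{j-1}K2^{-i/\tau}=\frac{2^jK}{(2^{1/\tau}-1)^j}\le(4K\tau)^j .
$$
For $j=0$ we have $|\hat\psi(\emptyset)|\le1$. ∎

### 3.2 From growth to quadrature

**Lemma 3.5.** *Let $\psi$ have growth $L$ and let $0<t<1$. Then $|P_\psi(t+z)|\le2$ for all complex $z$ with $|z|\le\min(t,1-t)/(2L)$.*

*Proof.* Put $\rho=\min(t,1-t)$. Form a random restriction $\psi'$ by leaving each variable free independently with probability $2\rho$. The other variables are fixed to 0 if $t\le1/2$, and to 1 otherwise. Give each free variable the value $1/2+z/(2\rho)$. The coordinates are then independent, and each has expectation $t+z$. By multilinearity,
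$$
P_\psi(t+z)=\mathbb E\,P_{\psi'}\Bigl(\frac12+\frac z{2\rho}\Bigr)=\mathbb E\sum_S\hat\psi'(S)\,(z/\rho)^{|S|}.
$$
The modulus of the last sum is at most $\sum_{j\ge0}(L|z|/\rho)^j\le2$. ∎

We now cut $[0,1]$ into *pieces*. Let
$$
a_0=0,\qquad a_1=\frac1{4n},\qquad a_{i+1}=\min\Bigl(\frac12,\Bigl(1+\frac1{4L}\Bigr)a_i\Bigr)\quad(i\ge1),
$$
stopping when $1/2$ is reached. The pieces are the intervals $[a_i,a_{i+1}]$, with *base point* $a_i$, and their mirror images, with base point $1-a_i$. There are $O(L\log n)$ pieces.

**Lemma 3.6.** *Let $\varphi$ have growth $L$. On each piece, $g_f$ differs by at most $8\cdot2^{-r}$ from its Taylor polynomial of degree $r-1$ at the base point.*

*Proof.* Let the piece have length $\ell$ and base point $\alpha$. We claim that $|g_f|\le4$ on the disc $|z-\alpha|\le2\ell$. If $0<\alpha<1$, then $2\ell\le\min(\alpha,1-\alpha)/(2L)$, and Lemma 3.5 applies to $\varphi_1$ and $\varphi_0$. If $\alpha\in\{0,1\}$, then $2\ell=1/(2n)$, and the definition of $g_f$ gives
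$$
|g_f(z)|\le(|z|+|1-z|)^{n-1}\le(1+1/n)^{n-1}<4 .
$$
By Cauchy's estimate, the $i$-th Taylor coefficient has modulus at most $4(2\ell)^{-i}$. On the piece, the remainder is thus at most $4\sum_{i\ge r}2^{-i}$. ∎

*Proof of Proposition 3.3.* Put $\varepsilon=2^{-b}$ and $r=b+6$. We make three approximations, each with error at most $\varepsilon/4$.

First, discard the pieces contained in $[0,\varepsilon/8]$ or $[1-\varepsilon/8,1]$. Since $|g_f|\le1$, this changes (1) by at most $\varepsilon/4$. If the first piece survives, then $n<2^{b+1}$, and there are $O(Lb)$ pieces altogether. Otherwise, the geometric growth of the $a_i$ shows that $O(Lb)$ pieces survive. In both cases, $O(L\min(b,\log n))$ pieces remain.

Second, apply the Gauss–Legendre rule with $\lceil r/2\rceil$ nodes to each remaining piece. On a piece of length $\ell$, this rule has positive weights of sum $\ell$ and is exact for polynomials of degree less than $r$. By Lemma 3.6, its error is at most $16\ell\,2^{-r}$. These errors sum to at most $\varepsilon/4$, and the number $m$ of nodes is as claimed.

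Third, round the nodes and weights down to multiples of a power of two $\eta\le\varepsilon/(4(2n+m))$. The sum changes by at most $(2n+m)\eta\le\varepsilon/4$, and $O(b+\log n)$ bits suffice. This proves (2).

It remains to bound the time. The rule is computed once on $[0,1]$ and then rescaled. Its nodes $x$ are the roots of a shifted Legendre polynomial $G$, of degree $O(b)$ with $O(b)$-bit integer coefficients. These roots can be computed to $\beta$ bits in time $\tilde O(b^3+b\beta)$ [19]. The weights are $1/(x(1-x)G'(x)^2)$. Each denominator is at least 1 and is a polynomial in $x$ of degree $O(b)$ with $O(b)$-bit coefficients, so $\beta=O(b+\log n)$ suffices. The endpoints of the pieces are rationals of length polynomial in $L$ and $\log n$. The total time is $\tilde O(b^3)$ times a polynomial in $L$ and $\log n$. ∎

*Proof of Theorem 3.1.* Combine Proposition 3.3 with Lemma 3.4. Calls with tolerance $\varepsilon/8$ give each $g_f(t_j)$ within $\varepsilon/4$. The weights are nonnegative and sum to at most 1, so this adds at most $\varepsilon/4$ to the error in (2). ∎

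## 4 Computing the values of all facts

The nodes of Theorem 3.1 do not depend on $f$, and the numbers $g_f(t)$ form the gradient of $\tilde\varphi$. This allows the facts to share the work.

### 4.1 Through knowledge compilation

A Boolean circuit is *decomposable* if the inputs of each AND gate have disjoint sets of variables. It is *deterministic* if the inputs of each OR gate are mutually exclusive. A *d-DNNF* has both properties and negates only variables. These are the circuits produced by the implementation of [12]. We write $|C|$ for the number of gates and wires. Facts that do not occur in $C$ have value 0 and are not listed in the output.

**Theorem 4.1.** *Let $q$ be a $k$-block query. Given $N$, $b$ and a deterministic and decomposable circuit $C$ for the lineage, one can compute all Shapley values within $2^{-b}$ using*
$$
O\bigl(|C|\cdot b\min(b,\log n)\log^{k-1}N\bigr)
$$
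*arithmetic operations, once the nodes and weights are known. If $C$ is a d-DNNF, the entire computation takes $\tilde O(b^2|C|)$ bit operations.*

*Proof.* Dropping the facts that do not occur in $C$ preserves the growth bound and the other polynomials $g_f$. So we may assume $n\le|C|$. We may also assume $b\le2n+1$, since this already gives exact values. Computing the nodes and weights then takes time $\tilde O(b^2|C|)$.

Propagate the constants, make the AND and OR gates binary, and merge the copies of each literal. Replace AND by product, OR by sum and negation by $x\mapsto1-x$. By decomposability and determinism, the resulting circuit computes $\tilde\varphi$. One forward and one backward pass give its whole gradient in $O(|C|)$ operations [6, 11]. Doing this at each node proves the first claim.

For a d-DNNF, treat the literals $f$ and $\neg f$ as separate inputs $y_f=t$ and $y_{\neg f}=1-t$. By decomposability, the output has the form $Ay_f+A'y_{\neg f}+A''$, where $A,A',A''\ge0$ depend only on the other inputs. Both $A+A''$ and $A'+A''$ are probabilities. Thus $A,A'\in[0,1]$ and $g_f(t)=A-A'$.

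The passes that compute $A$ and $A'$ only add and multiply nonnegative numbers. Run them in floating point, so that each operation introduces a factor in $[e^{-\eta},e^{\eta}]$. Every gate has a literal below it, so the two inputs of an AND gate have no common descendant. By induction, a gate whose subcircuit has $s$ gates is evaluated within a factor $e^{\pm s\eta}$.

The derivative $A$ is a sum over the paths from the output to $y_f$. Each path contributes the product of the values of the other inputs of its AND gates. These inputs have pairwise disjoint subcircuits, and the backward pass rounds each contribution $O(|C|)$ times. Hence $A$ is computed within a factor $e^{\pm O(|C|\eta)}$, and so is $A'$. Mantissas of $O(b+\log|C|)$ bits therefore give $g_f(t)$ within $2^{-b}/4$, as (2) requires. Exponents need $O(\log(b|C|))$ bits. Each operation thus takes time $\tilde O(b)$. ∎

### 4.2 Safe queries

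A UCQ is *safe* if it is accepted by the PQE algorithm of Dalvi and Suciu [10]. For all other UCQs, PQE is #P-hard. The next result sharpens the polynomial bound of [12, Corollary 3.2].

**Theorem 4.2.** *For a safe UCQ, all Shapley values can be computed within $2^{-b}$ in time $\tilde O(N+nb)$, and exactly in time $\tilde O(N+n^2)$.*

We recall the form of the algorithm of [10]. It first eliminates constants and ranks the query. This rewrites the database fact by fact and preserves the lineage. It then follows a recursion whose shape depends only on the query, with three kinds of steps.

1. Read the probability of one fact, or return 0 if that fact is absent.
2. Combine the probabilities of boundedly many queries, by a conjunction or disjunction of queries over disjoint relations, or by inclusion–exclusion.
3. Eliminate a separator variable. Each relation of the current query has a distinguished position. Let $D_a$ consist of the facts with $a$ in that position, with the position deleted. The step returns $1-\prod_a(1-\Pr(q',D_a))$, where $q'$ does not depend on $a$ and the product ranges over the nonempty $D_a$.

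**Lemma 4.3.** *For a safe UCQ, one can build in time $\tilde O(N)$ an arithmetic formula of size $O(N)$ and depth $O(\log N)$ for the query probability. Its gates are binary products and affine gates with bounded fan-in and bounded integer coefficients. Each fact labels $O(1)$ leaves, and each gate computes the multilinear extension of a Boolean function.*

*Proof.* Unfold the recursion, sorting the facts at each separator step. Each of the $O(1)$ steps of the recursion is applied either once or to pairwise disjoint nonempty sets of facts. This bounds the size and the number of leaves per fact. Replace each long product by a balanced binary tree. Every partial product is the probability of a conjunction of events on disjoint sets of facts, which gives the last property. ∎

Evaluating this formula at every node would cost $\tilde O(nb^2)$. To save a factor $b$, we integrate the Taylor polynomials of Lemma 3.6 directly. The backward pass below is an instance of the transposition principle [8].

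*Proof of Theorem 4.2.* Set the exogenous leaves to 1. Gates with no endogenous leaf below them then have value 0 or 1, and we evaluate them once. Let $n_v$ be the number of endogenous leaves below a gate $v$. By Lemma 4.3,
$$
\sum_vn_v=O(n\log N). \tag{4}
$$
By Lemma 3.4 we can take $L=O(1)$, so there are $O(\log n)$ pieces. Put $r=b+6$. By Lemma 3.6, replacing $g_f$ by its Taylor polynomial on every piece changes (1) by at most $2^{-b}/8$.

Fix a piece $I$ with base point $\alpha$, and substitute $\alpha+z/(2n)$ for every endogenous leaf. Define a linear form $\Lambda$ on polynomials in $z$ by
$$
\Lambda(z^i)=\int_I\bigl(2n(t-\alpha)\bigr)^i\,dt\quad(i<r),\qquad\Lambda(z^i)=0\quad(i\ge r).
$$
The integral over $I$ of the Taylor polynomial of $g_f$ is $\Lambda(g_f(\alpha+z/(2n)))$. We compute these numbers for all $f$ in two passes.

*Forward pass.* Each gate $v$ now computes a polynomial $Q_v(z)$ of degree at most $n_v$. We compute its coefficients $Q_v[j]$ for $j<r$, bottom-up.

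*Backward pass.* Let $A_v(z)$ be the derivative of the output with respect to the value of $v$, and put $\mu_v[i]=\Lambda(z^iA_v)$. This number is 0 for $i\ge r$. We compute it for $i<\min(r,n_v)$, top-down. At the root, $A_v=1$. At an affine gate, the vector of a child is a prefix of the vector of its parent, multiplied by the child's coefficient. At a product gate $v$ with children $u$ and $u'$, we have $A_u=A_vQ_{u'}$, so
$$
\mu_u[i]=\sum_{j<r}Q_{u'}[j]\,\mu_v[i+j]. \tag{5}
$$
Here $i<n_u$, and the nonzero terms have $j\le n_{u'}$. Hence $i+j<n_v$, and all the entries needed are available. By the chain rule, the desired integral is the sum of $\mu_v[0]$ over the leaves $v$ labelled $f$.

*Precision.* Use fixed-point numbers with $\beta$ fractional bits, and round after each convolution. Each $Q_v$ has the form $P_\psi(\alpha+z/(2n))$ for a Boolean function $\psi$ of at most $n$ variables. The $\ell_1$-norm of its coefficients is therefore at most
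$$
\Bigl(\alpha+\frac1{2n}+1-\alpha+\frac1{2n}\Bigr)^n<3 .
$$
While the forward errors are at most 1, each level multiplies their largest $\ell_1$-norm by $O(1)$ and adds at most $r2^{-\beta}$. The depth is $O(\log N)$, so these errors are at most $N^{O(1)}r2^{-\beta}$.

In the backward pass, the entries at the root are at most $(2n)^r$ in absolute value. By (5), each level multiplies this bound by $O(1)$, so all entries are at most $W=N^{O(1)}(2n)^r$. Each level also multiplies the existing error by $O(1)$, and adds at most $2^{-\beta}$ plus $W$ times a forward error. The final error, summed over the pieces, is thus at most $N^{O(1)}(2n)^rr2^{-\beta}$. Some $\beta=O(b\log N)$ makes it at most $2^{-b}/2$.

*Time.* A gate with $n_v\ge1$ needs $O(1)$ convolutions or linear combinations of vectors with at most $n_v+1$ entries, each of $\tilde O(b)$ bits. Fast integer multiplication does this in time $\tilde O(n_vb)$. The $O(n)$ entries at the root are obtained by successive multiplications in time $\tilde O(nb)$. By (4), the total over all pieces is $\tilde O(nb)$.

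For exact values, take $b=2n+1$ and round as in Section 2, in time $\tilde O(n)$ per fact. ∎

The term $n^2$ cannot be avoided when each value is written as a fraction.

**Example 4.4.** Take the safe query $\exists x\,(R(x)\wedge S(x))\vee\exists y\,T(y)$, with endogenous facts $T(0)$ and $R(i),S(i)$ for $1\le i\le h$. Then
$$
\mathsf{Sh}(T(0))=\int_0^1(1-t^2)^h\,dt=\frac{4^h}{(2h+1)\binom{2h}{h}} .
$$
The largest power of two dividing $\binom{2h}h$ is at most $2h$, so the reduced denominator is at least $4^h/(2h)$. The other facts share a value $s$ with $2hs=1-\mathsf{Sh}(T(0))$, so their denominators are at least as large. The output has $\Omega(n^2)$ bits.

## 5 Lower bounds

A *black-box reduction* for $q$ receives $D_n$, $f$ and an upper bound $N$ on $|D|$, but not $D_x$. In each call it assigns arbitrary probabilities to the endogenous facts, while the exogenous facts have probability 1. It may be adaptive and randomized. It has *error $\varepsilon$ and tolerance $\delta$* if, for every $D_x$ and every oracle with tolerance $\delta$, its output is within $\varepsilon$ of $\mathsf{Sh}(f)$ with probability at least $2/3$. We count calls in the worst case.

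The reduction of Theorem 3.1 is of this kind, and so is that of [12], with $\delta=0$. A lower bound needs positive tolerance. Indeed, for $z=2^n$, the base-$z$ digits of $(1+z)^{n-1}P_{\varphi_i}(z/(1+z))$ count the satisfying sets of each size. Two exact answers of $O(n^2)$ bits therefore determine $\mathsf{Sh}(f)$.

### 5.1 Quantifier alternation

**Theorem 5.1.** *For every $k\ge2$ there is a $k$-block query with the following property. For every constant $c>0$, a black-box reduction with error $(\log n)^{-k}$ and tolerance $(\log n)^{-c}$ needs $\Omega(\log^{k-1}n/\log\log n)$ calls, already for $N=2n$.*

For $c>k$, Theorem 3.1 solves this task with $O(\log^{k-1}n\,(\log\log n)^2)$ calls. The exponent $k-1$ is therefore optimal.

Let $n$ be large, and put
$$
H=\frac{\ln n}{8k},\qquad\Delta=(c+k)\ln\log n,\qquad\gamma=\Delta\,(2/H)^{k-1}.
$$
The next lemma adapts the formulas that O'Donnell and Wimmer [17] and Amano [5] use to approximate majority.

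**Lemma 5.2.** *For each $s\in[1/3,2/3]$ there is an alternating read-once formula $U_s$ of depth $k$, with an AND gate on top and at most $n^{3/8}$ variables, such that*
$$
P_{U_s}(t)\le2e^{-\Delta}\ \text{ for }t\le s-\gamma,\qquad P_{U_s}(t)\ge1-2e^{-\Delta}\ \text{ for }t\ge s+\gamma .
$$
*There is also such a formula $V_s$ with the two ranges of $t$ exchanged.*

*Proof.* Let $B_1$ be a conjunction of $d_1$ variables. Let $B_{i+1}$ be the conjunction of the negations of $d_{i+1}$ copies of $B_i$ on disjoint variables. For $0<t<1$, put $y_i(t)=-\ln P_{B_i}(t)$. Then
$$
y_1(t)=-d_1\ln t,\qquad y_{i+1}=d_{i+1}F(y_i),\qquad F(y)=-\ln(1-e^{-y})=\sum_{j\ge1}\frac{e^{-jy}}{j} .
$$
Choose the least integers $d_i$ such that $y_i(s)\ge H$ for $i<k$ and $y_k(s)\ge1$. For $y\in[H,2H]$ we have $e^{-2H}\le F(y)\le1$. It follows that $y_i(s)\in[H,2H]$ for $i<k$, that $y_k(s)\in[1,2]$, and that $d_i\le e^{3H}$. So $B_k$ has at most $e^{3kH}=n^{3/8}$ variables.

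Let $|t-s|\ge\gamma$, and put $\rho_i=|\ln(y_i(t)/y_i(s))|$. The derivative of $\ln(-\ln t)$ has modulus at least 1, so $\rho_1\ge\gamma$. The series for $F$ shows that $(\ln F)'\le-1$. Hence, if $i<k$ and $\rho_i\ge\sigma$ with $0\le\sigma\le1$, then
$$
\rho_{i+1}\ge|y_i(t)-y_i(s)|\ge H(1-e^{-\sigma})\ge H\sigma/2 .
$$
Since $\gamma(H/2)^{k-2}=2\Delta/H\le1$, induction gives $\rho_k\ge\Delta$.

The function $y_k$ is strictly monotone, in a direction that depends only on $k$. Thus $y_k(t)\ge e^\Delta$ on one side of $s$, and $y_k(t)\le2e^{-\Delta}$ on the other. After pushing the negations to the leaves, $B_k$ is one of the two required formulas. For the other, carry out the construction at $1-s$ and negate every variable. ∎

*Proof of Theorem 5.1.* The endogenous facts are $f=T(0)$ and $R(1),\dots,R(n-1)$. The query is the conjunction of $T(0)$ with
$$
\forall x_1\Bigl(\mathit{Top}(x_1)\to\exists x_2\bigl(\mathit{Child}(x_1,x_2)\wedge\forall x_3(\mathit{Child}(x_2,x_3)\to\cdots)\bigr)\Bigr),
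$$
which has $k$ alternating quantifiers and innermost condition $R(x_k)\leftrightarrow\mathit{Pos}(x_k)$. Its prenex form is a $k$-block query. The exogenous facts can describe any alternating read-once formula $\psi$ of depth $k$ over the $R$-facts with an AND gate on top, and the lineage is then $f\wedge\psi$. They can also make the lineage identically false, by describing an OR gate without children.

Write $\varepsilon$ and $\delta$ for the error and the tolerance. Let $M=\lfloor1/(18\gamma)\rfloor$, which is $\Theta(\log^{k-1}n/\log\log n)$. For $1\le j\le M$, put
$$
s_j=\tfrac13+6(j-1)\gamma,\qquad\psi_j=U_{s_j}\wedge V_{s_j+3\gamma},\qquad I_j=[s_j-\gamma,\,s_j+4\gamma],
$$
where the two conjuncts have disjoint variables. The intervals $I_j$ are disjoint, and $P_{\psi_j}\le2e^{-\Delta}$ outside $I_j$. Moreover, $P_{\psi_j}\ge1/2$ on $[s_j+\gamma,s_j+2\gamma]$. By (1), the lineage $f\wedge\psi_j$ has $\mathsf{Sh}(f)\ge\gamma/2>2\varepsilon$.

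Choose $j$ uniformly, and assign the variables of $\psi_j$ to the $R$-facts by a uniform injection $\iota$. Fewer than $n$ exogenous facts describe the resulting formula. Consider a fixed call, with probabilities $p$ on the $R$-facts, and let $t$ be their mean. If $\iota$ were a uniform function, multilinearity would give $\mathbb E_\iota\,\tilde\psi_j(p\circ\iota)=P_{\psi_j}(t)$. There are at most $2n^{3/8}$ variables, so a uniform function is injective with probability at least $1/2$. For a uniform injection we therefore have
$$
\mathbb E_\iota\,\tilde\psi_j(p\circ\iota)\le2P_{\psi_j}(t).
$$
The event $t\in I_j$ has probability at most $1/M$. By Markov's inequality, the true answer to the call thus exceeds $\delta$ with probability at most
$$
\frac1M+\frac{4e^{-\Delta}}\delta=\frac1M+\frac4{\log^kn}\le\frac2M .
$$

Suppose the reduction makes fewer than $M/12$ calls, and run it with every answer equal to 0. These answers are correct for the false lineage, so the output is at most $\varepsilon$ with probability at least $2/3$. The calls of this run are independent of $j$ and $\iota$. With probability more than $5/6$, all the zero answers are therefore within tolerance for the random database too. Against the oracle that answers 0 whenever it may, the reduction then fails with probability more than $1/2$ on average over $j$ and $\iota$. This is a contradiction. ∎

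### 5.2 Recursion

Theorem 3.1 does not extend to recursive queries, even monotone ones.

**Proposition 5.3.** *There is a Datalog query such that, for every constant $c>0$, a black-box reduction with error $n^{-4}$ and tolerance $n^{-c}$ needs $\Omega(\sqrt{n/\log n})$ calls, already for $N=O(n^3)$.*

*Proof.* The exogenous facts describe a directed graph with a source, a target and labelled edges. The query asks whether the target is reachable along edges whose label $x$ satisfies $R(x)$. The $R$-facts are endogenous, except for one that serves for edges that are always usable.

Let $h=2^\ell$ be the largest power of two with $h\le n/2$. Choose disjoint sets $X,Y\subseteq D_n\setminus\{f\}$ of sizes $h$ and $\ell$. For $E\subseteq D_n$, let $x=|E\cap X|$, and let $y\in\{0,\dots,h-1\}$ be the number that $E\cap Y$ encodes in binary. For $h/4\le j\le3h/4$, define
$$
\theta=[x+y>h],\qquad\theta_j=\theta\vee\bigl(f\wedge[x\ge j]\wedge[y\ge h-j]\bigr).
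$$
A counting grid with $O(h^2)$ edges expresses $[x\ge i]$. The monotone function $[y\ge i]$ is a disjunction of at most $h$ conjunctions. Since $\theta=\bigvee_i([x\ge i]\wedge[y\ge h+1-i])$, series and parallel composition realize $\theta$ and each $\theta_j$ as lineages with $O(h^3)$ exogenous facts.

For $\theta$ we have $\mathsf{Sh}(f)=0$. For $\theta_j$, adding $f$ changes the answer exactly when $x=j$ and $y=h-j$. If $h-j$ has $u$ ones in binary, then (1) gives
$$
\mathsf{Sh}(f)=\binom hj\frac{(j+u)!\,(h-j+\ell-u)!}{(h+\ell+1)!}\ge\frac1{h+1}\Bigl(\frac{h/4}{2h}\Bigr)^{\ell}=\frac1{h^3(h+1)}>\frac2{n^4}.
$$

For a fixed call, the answers for $\theta$ and $\theta_j$ differ by at most $\Pr(x=j)$. By Hoeffding's inequality, this is at most $\exp(-2(j-\mathbb Ex)^2/h)$. It therefore exceeds $n^{-c}$ for only $O(\sqrt{h\log n})$ values of $j$.

Run the reduction with the exact answers for $\theta$, and choose $j$ uniformly. If the number of calls is a small enough constant times $\sqrt{n/\log n}$, then with probability more than $5/6$ all these answers are within tolerance for $\theta_j$ too. We conclude as in Theorem 5.1. ∎

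## 6 Conclusion

For a fixed first-order query and any inverse-polynomial error, a Shapley value costs only polylogarithmically many approximate query probabilities. From a d-DNNF, the values of all facts then cost about as much as one probability. For safe UCQs, the running time is quasi-linear in the worst-case size of the input and output at every accuracy, including exact computation.

Our lower bounds concern black-box reductions only. They determine the exponent of $\log N$ at inverse-polylogarithmic error, and we leave open the best joint dependence on $b$ and $N$. It is also open whether the factor $b^2$ in Theorem 4.1 can be lowered to $b$, as it can for safe queries. Finally, the constants in the Fourier bound are large, and we have not evaluated the algorithms experimentally.
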